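\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\fid}{\mathrm{Fid}}
\newcommand{\mfid}{\underline{\mathrm{Fid}}}
\newcommand{\QQ}{\mathfrak{F}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\BigO}{\mathcal{O}}
\newcommand{\ntl}{\,\mathrm{U}\,}
\newcommand{\bntl}{\,\mathrm{U}^{\le k}\,}
\newcommand{\nxt}{\mathrm{X}\,}

\journal{}

\begin{document}

\begin{frontmatter}

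\title{A Short Proof of Decidability for Fidelity-based
Model Checking over Quantum Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xu, Fu, Mei and Deng proved that a computation tree logic with a minimum-fidelity quantifier can be checked in exponential time over finite quantum Markov chains with algebraic Kraus operators. Most of their proof is spent on finding and removing the bottom strongly connected subspaces, so that a certain matrix becomes invertible. In this paper, we show that no inverse is needed. The super-operator of an until formula can be read off from an arbitrary solution of one singular linear system, and this takes a few lines to prove. The theorem then follows from the existential theory of the reals, which the original proof also uses, and it holds in polynomial space as well. Finally, we show that the exponential time bound does not depend on that theory: it suffices to compute the signature of one symmetric matrix with a parameter.
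\end{abstract}

\begin{keyword}
Model Checking \sep Quantum Markov Chain \sep Fidelity \sep Computer Algebra
\end{keyword}

\end{frontmatter}

\section{Introduction}
Checking a Markov chain against probabilistic computation tree logic is a matter of linear algebra~\cite{HaJ89,BaK08}. For an until formula, one discards the states that cannot reach the target and solves a nonsingular linear system for the others. In the quantum Markov chains (QMCs) of Feng~\textit{et~al.}~\cite{FYY13}, transitions are weighted by super-operators, and discarding states is no longer enough. At a single classical state, one quantum state may reach the target while another is trapped for ever.

Xu~\textit{et~al.}~\cite{XFM+21} introduced a quantum computation tree logic (QCTL) that measures how faithfully the paths satisfying a formula transmit the worst possible input state. Their main theorem says that this logic is decidable in exponential time over finite QMCs with algebraic Kraus operators. The proof has two stages. The first and much longer stage computes the super-operator of a path formula. Following~\cite{FHT+17}, it identifies the sum of the bottom strongly connected component (BSCC) subspaces, by means of a decomposition theorem and Brouwer's fixed-point theorem. It then shows that projecting this sum away does not change the answer, and that the resulting system is nonsingular. The second stage calls a decision procedure for the existential theory of the reals.

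Other treatments of quantum loops could replace the first stage. Ying~\textit{et~al.}~\cite{YYF13} pass to the Jordan form and delete the eigenvalues of modulus one. Lardizabal and Pereira~\cite{LaP23} use the Jordan form to obtain a group inverse, and express ergodic averages through it. Gao~\textit{et~al.}~\cite{GMY+26} compute loop outputs as generating functions, which calls for linear algebra over rational functions.

In this paper, we leave the singular system as it is. Let $T$ be the transition matrix of the chain, stopped as soon as the until formula is settled, and let $b$ be the initial state. We solve
\[
(I-T)^2y=(I-T)b .
\]
There are many solutions, and each of them gives the correct output as the target part of $b-(I-T)y$. The proof uses only boundedness, monotone convergence and the rank--nullity theorem.

For finite QMCs with algebraic Kraus operators, our contributions are the following:
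\begin{enumerate}
\item the synthesis of super-operators is reduced to two short lemmas, with no subspace decomposition, eigenvalues or rational functions, and within the operation counts of~\cite{XFM+21} (Theorem~\ref{thm:matrix});
\item since any solution will do, the linear system can be placed under an existential quantifier, which gives the exponential time bound in bit operations and also a polynomial space bound (Theorem~\ref{thm:decide});
\item the one substantial result that we cite, the decision procedure for the reals, can be replaced for the time bound by a direct argument (Theorem~\ref{thm:direct}).
\end{enumerate}

The ingredients are classical, and what we offer is the proof assembled from them. Stopping a chain at its target is standard~\cite{BaK08,YFY+13}. Our linear system is a form of the gain--bias equations of dynamic programming~\cite{Bla62}, and Lemma~\ref{lem:system} is a mean ergodic argument, close to~\cite{Mey75} and to~\cite[Lem.~4.8]{LaP23}. The direct argument is a special case of the critical point method~\cite{GrV88,BPR06}. It adds a sum of high even powers, as in~\cite{HaJ03}, and counts real points by Hermite's trace form~\cite{PRS93}. Quintic critical equations and trace forms also occur in the recent work of Meiburg~\cite{Mei26}.

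\paragraph{Organization of the paper}
Sections~\ref{S2}--\ref{S4} fix the notation, the model and the logic. Sections~\ref{S51}--\ref{S53} contain the complete proof of the main theorem. Section~\ref{S54} gives the optional direct argument, and Section~\ref{S6} concludes.

\section{Preliminaries}\label{S2}
Let $\ket{1},\ldots,\ket{d}$ be the standard basis of $\mathbb{C}^d$, and let $\Herm$ be the real vector space of Hermitian operators on $\mathbb{C}^d$. As its $d^2$ coordinates we take the diagonal entries and the real and imaginary parts of the entries above the diagonal. \emph{Positive} means positive semidefinite, and a \emph{density operator} is a positive operator of trace $1$.

A \emph{super-operator} $\EEE=\{E_1,\ldots,E_m\}$ is the map $\rho\mapsto\sum_j E_j\rho E_j^\dag$, and the $E_j$ are its \emph{Kraus operators}. We identify $\EEE$ with its real $d^2\times d^2$ matrix on $\Herm$. The entries of this matrix are integer quadratic forms in the real and imaginary parts of the entries of the $E_j$. A fixed change of basis turns it into the matrix $\sum_j E_j\otimes\overline{E_j}$ used in~\cite{XFM+21}.

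The \emph{fidelity} and the \emph{minimum fidelity} of $\EEE$ are
\[
\fid(\EEE,\rho)=\tr\sqrt{\rho^{1/2}\EEE(\rho)\rho^{1/2}},
\qquad
\mfid(\EEE)=\min_\rho\fid(\EEE,\rho),
\]
where $\rho$ ranges over density operators. The function $\tr\sqrt{\rho^{1/2}\sigma\rho^{1/2}}$ is jointly concave in the positive operators $\rho,\sigma$~\cite[Sect.~3.2]{Wat18}. So, as in~\cite{XFM+21}, the minimum may be taken over pure states. For $x\in\R^{2d}$ put $\ket{\psi_x}=\sum_{j=1}^d(x_j+\mathrm{i}x_{d+j})\ket{j}$. Then
\begin{equation}\label{eq:quartic}
\mfid(\EEE)^2=\min_{\|x\|=1}f_\EEE(x),
\qquad\text{where}\quad
f_\EEE(x)=\bra{\psi_x}\,\EEE(\op{\psi_x}{\psi_x})\,\ket{\psi_x}.
\end{equation}
Here $f_\EEE$ is a real quartic form, whose coefficients are integer linear combinations of the entries of the matrix $\EEE$.

\section{Quantum Markov Chain}\label{S3}
\begin{definition}[\cite{FYY13}]
A \emph{QMC} over $\mathbb{C}^d$ is a triple $(S,Q,L)$. Here $S$ is a set of $n<\infty$ classical states, $L$ labels each state with a set of atomic propositions, and $Q(s,t)$ is a super-operator for all $s,t\in S$. For every $s$, the sum $\sum_tQ(s,t)$ must preserve the trace.
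\end{definition}

The \emph{weight} of a sequence $s_0s_1\cdots s_i$ of states is the composition $Q(s_{i-1},s_i)\cdots Q(s_0,s_1)$, which is the identity if $i=0$.

Throughout, a QMC is given by Kraus operators with algebraic entries. Let $\lambda=(\lambda_1,\ldots,\lambda_e)$ list the real and imaginary parts of these entries. Each $\lambda_j$ is encoded by the integer coefficient list of its minimal polynomial $h_j$, together with a rational interval that isolates it from the other roots.

\begin{example}\label{ex1}
Let $d=2$ and $S=\{s_0,s_1,s_2\}$, with only $s_2$ labelled $\mathtt{ok}$. Write $\PPP_j=\{\op{j}{j}\}$. The nonzero transitions are
\[
\begin{gathered}
Q(s_0,s_1)=\{\tfrac45I\},\qquad Q(s_0,s_2)=\{\tfrac35I\},\\
Q(s_1,s_1)=\PPP_1,\qquad Q(s_1,s_2)=\PPP_2,\qquad Q(s_2,s_2)=\{I\}.
\end{gathered}
\]
At $s_1$, the quantum state $\ket{2}$ moves to $s_2$, whereas $\ket{1}$ is trapped.
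\end{example}

\section{Quantum Computation Tree Logic}\label{S4}
\begin{definition}[\cite{XFM+21}]
State formulas $\Phi$ and path formulas $\phi$ are generated by
\[
\Phi::=\mathrm{a}\mid\neg\Phi\mid\Phi_1\wedge\Phi_2\mid\QQ_{\sim\tau}[\phi],
\qquad
\phi::=\nxt\Phi\mid\Phi_1\bntl\Phi_2\mid\Phi_1\ntl\Phi_2,
\]
with $\mathrm{a}$ atomic, $\sim\;\in\{<,\le,=,\ge,>,\ne\}$, $\tau\in\mathbb{Q}\cap[0,1]$ and $k\in\mathbb{N}$.
\end{definition}

Atoms and Boolean connectives have their usual meaning, and
\[
s\models\QQ_{\sim\tau}[\phi]\quad\text{if and only if}\quad\mfid(\Delta_s(\phi))\sim\tau .
\]
The super-operator $\Delta_s(\phi)$ is the measure of the paths from $s$ that satisfy $\phi$. These paths form a disjoint union of cylinders, and the measure is the sum of their weights:
\begin{itemize}
\item $\Delta_s(\nxt\Phi)=\sum_{t\models\Phi}Q(s,t)$;
\item $\Delta_s(\Phi_1\bntl\Phi_2)$ is the total weight of the sequences $s_0\cdots s_i$ with $s_0=s$ and $i\le k$, such that $s_i\models\Phi_2$ and $s_j\models\Phi_1\wedge\neg\Phi_2$ for all $j<i$;
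\item $\Delta_s(\Phi_1\ntl\Phi_2)=\lim_{k\to\infty}\Delta_s(\Phi_1\bntl\Phi_2)$.
\end{itemize}
The existence of this limit is part of Lemma~\ref{lem:stop}.

We write $\ell$ for the total length of the QMC and the formula, with $k$ and $\tau$ in binary. \emph{Exponential} means at most $2^{\ell^{\BigO(1)}}$.

\section{Model Checking Algorithm}\label{S5}
We compute the sets $Sat(\Phi)=\{s\in S:s\models\Phi\}$ from the innermost subformulas outwards.

\subsection{Deciding basic state formulas}\label{S51}
Atoms are read from $L$, and negation and conjunction are complement and intersection. It remains to decide $s\models\QQ_{\sim\tau}[\phi]$ when the satisfying sets of the state formulas inside $\phi$ are known.

\subsection{Synthesizing the super-operators of path formulas}\label{S52}
The next formula is a finite sum, so consider an until formula. Put
\[
W=Sat(\Phi_1\wedge\neg\Phi_2),\qquad G=Sat(\Phi_2).
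\]
Let $V=\Herm^S$ be the space of tuples $v=(v_t)_{t\in S}$, which has dimension $nd^2$. The chain that moves inside $W$ and stands still outside $W$ is the linear map $T\colon V\to V$ given by
\[
(Tv)_t=\sum_{s\in W}Q(s,t)(v_s)+
\begin{cases}0&\text{if }t\in W,\\ v_t&\text{if }t\notin W.\end{cases}
\]
Let $B_s\rho$ be the tuple with $\rho$ in position $s$ and zeros elsewhere, and let $Cv=\sum_{t\in G}v_t$.

\begin{lemma}\label{lem:stop}
We have $\Delta_s(\Phi_1\bntl\Phi_2)=CT^kB_s$. For every $v\in V$, the sequence $T^kv$ is bounded and the sequence $CT^kv$ converges.
\end{lemma}
\begin{proof}
Expand $CT^kB_s$ as a sum over the $k$-step runs of the stopped chain from $s$ to $G$. Since $G\cap W=\emptyset$, such a run stays in $W$, enters $G$ at some time $i\le k$, and then stands still. Cutting it at time $i$ gives exactly the sequences and weights that define $\Delta_s(\Phi_1\bntl\Phi_2)$.

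Tuples of positive operators span $V$, so we may assume that $v$ is one. The map $T$ preserves positivity and the total trace $\sum_t\tr(v_t)$, hence $T^kv$ is bounded. Moreover, $CTv-Cv=\sum_{s\in W,\,t\in G}Q(s,t)(v_s)$ is positive, and the same holds with $T^kv$ in place of $v$. So $CT^kv$ is a bounded increasing sequence of Hermitian operators, and it converges. \qed
\end{proof}

\begin{lemma}\label{lem:system}
Let $J=I-T$ and $b\in V$. The system $J^2y=Jb$ has a solution, and every solution satisfies
\[
\lim_{k\to\infty}CT^kb=C(b-Jy).
\]
\end{lemma}
\begin{proof}
If $J^2v=0$, then $T^kv=(I-J)^kv=v-kJv$, and boundedness forces $Jv=0$. Thus $J^2$ and $J$ have the same kernel, hence the same rank, hence the same range. So a solution exists.

Take any solution $y$ and put $p=b-Jy$. Then $Jp=0$, that is, $Tp=p$. Applying $CT^k$ to $b=p+y-Ty$ gives
\[
CT^kb=Cp+CT^ky-CT^{k+1}y .
\]
The last two terms cancel in the limit, because $CT^ky$ converges. \qed
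\end{proof}

\begin{theorem}[Matrix representation]\label{thm:matrix}
The matrix $M$ of $\Delta_s(\phi)$ is
\[
M=\begin{cases}
\sum_{t\models\Phi}Q(s,t)&\text{if }\phi=\nxt\Phi,\\
CT^kB_s&\text{if }\phi=\Phi_1\bntl\Phi_2,\\
C(B_s-JY)&\text{if }\phi=\Phi_1\ntl\Phi_2,
\end{cases}
\]
where $Y$ is any solution of the solvable system $J^2Y=JB_s$. Given the matrices $Q(\cdot,\cdot)$ and the satisfying sets of the subformulas, $M$ is computed with $\BigO(nd^4)$, $\BigO(n^3d^6\log(k+2))$ and $\BigO(n^3d^6)$ arithmetic operations and zero tests, respectively.
\end{theorem}
\begin{proof}
The first case is the definition and the second is Lemma~\ref{lem:stop}. For the third, apply Lemma~\ref{lem:system} to each column of $B_s$. The counts are those of addition, of repeated squaring and of Gaussian elimination, the last two on matrices of order $nd^2$. \qed
\end{proof}

Forming the matrices $Q(\cdot,\cdot)$ takes a further $\BigO(d^4)$ operations per Kraus operator.

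\begin{example}\label{ex2}
Take $\phi=\mathtt{true}\ntl\mathtt{ok}$ in Example~\ref{ex1}. Then
\[
T(v_0,v_1,v_2)=\bigl(0,\ \tfrac{16}{25}v_0+\PPP_1v_1,\ \tfrac{9}{25}v_0+\PPP_2v_1+v_2\bigr).
\]
For $b=(\rho,0,0)$, one solution of $J^2y=Jb$ is $y=(\rho,\tfrac{16}{25}(\rho-\PPP_1\rho),0)$. Indeed,
\[
b-Jy=\bigl(0,\ \tfrac{16}{25}\PPP_1\rho,\ \tfrac{9}{25}\rho+\tfrac{16}{25}\PPP_2\rho\bigr)
\]
is fixed by $T$. The third component is $\Delta_{s_0}(\phi)(\rho)$. The trapped part sits in the second component, which $C$ ignores.
\end{example}

\subsection{Deciding the fidelity-quantifier formula}\label{S53}
We use the same decision procedure as~\cite{XFM+21}. Consider a conjunction of $\sigma\ge2$ polynomial equations and inequalities in $\nu$ real variables, with degrees at most $D\ge2$ and integer coefficients of at most $\eta$ bits. Its solvability over $\R$ can be decided in $\eta^{\BigO(1)}(\sigma D)^{\BigO(\nu)}$ bit operations~\cite[Thm.~13.13]{BPR06}. It can also be decided in space polynomial in the length of the conjunction~\cite{Can88}.

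\begin{theorem}[Decidability]\label{thm:decide}
Given a finite QMC with algebraic Kraus operators and a state $s$, whether $s\models\QQ_{\sim\tau}[\phi]$ is decidable in exponential time, and also in polynomial space. The same holds for every QCTL state formula.
\end{theorem}
\begin{proof}
Suppose that the subformulas of $\phi$ have been decided. Introduce real variables $z_1,\ldots,z_e$ and $x_1,\ldots,x_{2d}$, and one variable for each entry of the matrices below that depends on the Kraus operators. Impose the following conditions.
\begin{enumerate}
\item Each $z_j$ satisfies $h_j(z_j)=0$ and lies in the isolating interval of $\lambda_j$.
\item The entries of the matrices $Q(\cdot,\cdot)$ and, for an until formula, of $T$ and $J$ equal their defining polynomials in $z$.
\item The matrix $M$ is given by Theorem~\ref{thm:matrix}. For the unbounded until, this includes the equation $J^2Y=JB_s$. For the bounded until, let $k_1\cdots k_m$ be the binary expansion of $k$, and express $T^k$ as $R_m$, where $R_0=I$ and $R_j=R_{j-1}^2T^{k_j}$.
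\item $\|x\|^2=1$ and $f_M(x)\le\tau^2$.
\end{enumerate}
By Theorem~\ref{thm:matrix}, conditions 1--3 have a solution, and $M=\Delta_s(\phi)$ in every solution. By~\eqref{eq:quartic}, the whole system is therefore solvable exactly when $\mfid(\Delta_s(\phi))\le\tau$. With a strict inequality in condition~4, it is solvable exactly when $\mfid(\Delta_s(\phi))<\tau$. These two answers settle all six comparisons.

The numbers of variables and constraints, the degrees and the total length of the system are polynomial in $\ell$. So each system is decided in exponential time, and also in polynomial space. A state formula requires $2n$ such systems per fidelity quantifier, and only the satisfying sets are kept between them. \qed
\end{proof}

\begin{remark}
One may instead compute $M$ first, and keep as variables only $x$ and the algebraic numbers occurring in $M$. This is the query made in~\cite{XFM+21}, so the finer operation count given there also carries over.
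\end{remark}

\begin{example}
In Example~\ref{ex2} we get $f_M(x)=\tfrac{9}{25}\|x\|^4+\tfrac{16}{25}(x_2^2+x_4^2)^2$. Its minimum on the unit sphere is $\tfrac{9}{25}$, so $s_0\models\QQ_{=3/5}[\phi]$.
\end{example}

\subsection{Avoiding quantifier elimination}\label{S54}
The proof of the main theorem is complete. We now show that its time bound can be obtained without a general decision procedure for the reals. The reason is that $f_M$ is homogeneous.

Put $r=2d$, $f=f_M$ and $\mu=\min_{\|x\|=1}f(x)$. For $\theta\in\R$, let $g_\theta=f-\theta\|x\|^4$ and consider the equations
\begin{equation}\label{eq:crit}
x_i^5+\partial_ig_\theta(x)=0\qquad(i=1,\ldots,r).
\end{equation}
The origin is always a solution.

\begin{lemma}\label{lem:crit}
We have $\mu<\theta$ if and only if~\eqref{eq:crit} has a nonzero real solution.
\end{lemma}
\begin{proof}
The solutions are the critical points of $P=\tfrac16\sum_ix_i^6+g_\theta$. If $\mu<\theta$, then $g_\theta(a)<0$ for some $a$, so $P(\varepsilon a)<0$ for small $\varepsilon>0$. Since $P(x)\to+\infty$ as $\|x\|\to\infty$, it attains a negative minimum, and does so at a nonzero critical point.

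Conversely, multiply the $i$th equation by $x_i$ and sum. Euler's identity gives $\sum_ix_i^6+4g_\theta(x)=0$. Hence $g_\theta(x)<0$ at a nonzero real solution, and $\mu<\theta$. \qed
\end{proof}

Let $A$ be the quotient of $\R[x]$ by the polynomials in~\eqref{eq:crit}. For a degree order, their leading monomials $x_i^5$ are pairwise coprime. By Buchberger's criterion they form a Gr\"obner basis, so the monomials $x^\alpha$ with $\alpha\in\{0,\ldots,4\}^r$ are a basis of $A$~\cite[Chaps.~2 and~5]{CLO15}. Let $\Tr(a)$ be the trace of multiplication by $a$ on $A$, and define the symmetric matrix
\[
H(\theta)=\bigl(\Tr(x^{\alpha+\beta})\bigr)_{\alpha,\beta}
\]
of order $5^r$. Its \emph{signature} is the number of positive eigenvalues minus the number of negative ones. We include a proof of the case of Hermite's theorem that we need.

\begin{lemma}\label{lem:hermite}
The signature of $H(\theta)$ is the number of distinct real solutions of~\eqref{eq:crit}.
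\end{lemma}
\begin{proof}
The matrix represents the quadratic form $\Tr(a^2)$ on $A$. A finite-dimensional commutative real algebra is a product of local algebras~\cite[Thm.~8.7]{AtM69}, and these factors are orthogonal for the form. Each has residue field $\R$ or $\mathbb{C}$. Those with residue field $\R$ correspond to the homomorphisms $A\to\R$, that is, to the real solutions.

Filter a factor by the powers of its maximal ideal. On each successive quotient, an element $a$ acts as its residue $\hat a$. So on this factor $\Tr(a^2)$ is a fixed positive multiple of $\hat a^2$ in the real case, and of $\mathrm{Re}(\hat a^2)$ in the complex case. These forms have signatures $1$ and $0$. \qed
\end{proof}

\begin{theorem}[Direct decision]\label{thm:direct}
Given $M=\Delta_s(\phi)$, the comparison $\mfid(M)\sim\tau$ can be decided with $2^{\BigO(d)}$ arithmetic operations and sign tests. For a finite QMC with algebraic Kraus operators, this procedure and that of Theorem~\ref{thm:matrix} together take exponentially many bit operations.
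\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:crit} and~\ref{lem:hermite}, $\mu<\theta$ holds exactly when $H(\theta)$ has signature greater than $1$. Put $\theta=\tau^2+u$. Then $\mu<\tau^2$ is decided by the signature at $u=0$, and $\mu\le\tau^2$ by the signature for all small $u>0$.

Treat $u$ as an indeterminate. The rule $x_i^5\mapsto-\partial_ig_\theta$ lowers the degree in $x$ by two, and raises the degree in $u$ by at most one. Using it in order of increasing degree, express all $\binom{13r}{r}=2^{\BigO(r)}$ monomials of degree at most $12r$ in the basis of $A$. The entry $H_{\alpha\beta}$ is the sum over $\gamma$ of the coefficient of $x^\gamma$ in $x^{\alpha+\beta+\gamma}$. It is thus a known polynomial in $u$ of degree at most $6r$. From the traces of the powers $H^j$ with $j\le5^r$, Newton's identities give
\[
\chi(w)=\det\bigl(wI-H(\tau^2+u)\bigr)=\sum_jc_j(u)w^j .
\]
For real $u$, all roots of $\chi$ are real, so Descartes' rule of signs is exact. The signature is the number of sign changes in the coefficients of $\chi(w)$ minus that in $\chi(-w)$, with zeros omitted. At $u=0$, the sign of $c_j$ is that of its constant term. For small $u>0$, it is that of its lowest nonzero coefficient, or zero if $c_j=0$. All this takes $2^{\BigO(r)}$ operations.

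For the bit cost, compute with indeterminates $z_1,\ldots,z_e$ in place of $\lambda$. Call a polynomial in $\mathbb{Z}[z,u]$ \emph{small} if its degree and the bit lengths of its coefficients are exponential. It has at most $\ell+1$ variables and hence exponentially many terms, so ring operations and exact divisions take exponential time. Degrees and logarithms of coefficient $1$-norms are subadditive under multiplication. Therefore matrices of exponential order with small entries have small minors, and their exponential powers have small entries.

This covers $T^k$. It also covers fraction-free elimination~\cite{Bar68} on $J^2Y=JB_s$, which produces only minors; we choose pivots that do not vanish at $\lambda$. By Cramer's rule, $M=M_0(\lambda)/q(\lambda)$ with $q$ and the entries of $M_0$ small. Multiplying $f$ and $\tau^2$ by $q(\lambda)^2$ and by the denominator of $\tau^2$ clears the fractions and preserves the comparison. The entries of $H$ arise from at most $6r$ rounds of rewriting, so they are small, and so are the entries of the $H^j$ and the $c_j$.

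It remains to find the sign of $p(\lambda)$ for a small $p\in\mathbb{Z}[z]$. Let $Z_j$ be the companion matrix of $h_j$, acting on the $j$th factor of a tensor product. Then $p(\lambda)$ is an eigenvalue of $p(Z_1,\ldots,Z_e)$, a rational matrix of order $\prod_j\deg h_j\le2^\ell$ with entries of exponential length. Cauchy's root bound for its characteristic polynomial yields an exponential $\kappa$ such that $p(\lambda)=0$ or $|p(\lambda)|>2^{-\kappa}$. Exponentially many bisections of the isolating intervals give $p(\lambda)$ with error below $2^{-\kappa-1}$, which determines its sign. \qed
\end{proof}

\section{Conclusion}\label{S6}
We have reproved the theorem of Xu~\textit{et~al.} that fidelity-based QCTL is decidable in exponential time over finite QMCs with algebraic Kraus operators. One singular linear system replaces the analysis of BSCC subspaces, and the same proof gives polynomial space. For the time bound, a signature computation can replace quantifier elimination. That computation involves a matrix of order $25^d$, and we make no claim about its practical speed.

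Two questions are left open:
\begin{itemize}
\item the exact complexity of the problem, given that computing the minimum fidelity of a single channel is already NP-hard~\cite[Thm.~5.4.4]{Joh12}; and
\item whether a similar linear system can replace the BSCC analysis in the checking of $\omega$-regular properties~\cite{FHT+17}.
\end{itemize}

\end{document}
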